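# Pricing Private Data with Arbitrary Compensation Functions: Full Arbitrage Freeness at the Optimal Markup

Claude

*Autonomous unpublished manuscript*

**Abstract.** A market for private data should respect each owner's privacy bound, pay her for her loss, and leave buyers no arbitrage. Existing frameworks meet these goals when compensation is subadditive in the privacy loss. For superadditive compensation, Zheng, Cao and Yoshikawa obtained arbitrage freeness on a limited range of accuracies, paying for each answer separately. We settle the problem for all compensation functions, up to universal constants. First, we design one correlated noise process for all linear queries and all accuracies, and bound the pure privacy loss of every bundle of answers by an explicit formula. Second, we prove that in the worst case no online broker improves on this formula by more than a constant factor, for any list of accuracies. Third, we construct a market that pays for cumulative privacy loss and is arbitrage free on the whole range, and we determine its optimal markup. For compensation $\epsilon^p$ and $d$ possible data values, the markup is of order $(\log d)^{1-1/p}$ if $1\le p\le2$ and $d^{1/2-1/p}$ if $p>2$. With independent noise it is unbounded for every $p>1$. Finally, for Gaussian noise on general data domains, we show that Pisier's modulus of curvature determines the threshold exponent.

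## 1 Introduction

### 1.1 Background

In query-based data trading, a broker sells noisy answers to linear queries and compensates the data owners for their privacy loss. Li et al. [1] showed how to do this without *arbitrage*, meaning that no buyer can assemble an expensive answer from cheap ones.

Zheng, Cao and Yoshikawa [2] added two demands on behalf of owners. Each owner should set her own bound on her loss. She should also be free to choose a *superadditive* compensation function, under which later units of privacy cost more than earlier ones. To accommodate these demands, they restricted how losses are distributed among owners and introduced *partial* arbitrage freeness, which holds on an interval of variances. This leaves open whether full arbitrage freeness is compatible with the two demands, and what buyers must pay for it.

### 1.2 Gaps and Challenges

First, superadditive compensation has to be computed from cumulative loss. Under fresh Laplace noise, $m$ answers of loss $\epsilon$ cause loss $m\epsilon$. An owner with compensation function $\epsilon^2$ is then owed $m^2\epsilon^2$, while payment per answer gives her $m\epsilon^2$. No fixed increase in prices closes this gap. The answers themselves must leak less together, so their noise must be correlated.

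Second, the correlation cannot be tuned to a workload. Prices are posted before the broker knows which queries will be bought, how many, or at which accuracies. The same noise must work for every possible bundle.

Third, a lower bound must cover all brokers, including those that keep state, add bias, or use data-dependent noise. Bounds for equally accurate queries are not tight for mixed accuracies (Example 2).

### 1.3 Contribution

First, we determine how privacy loss accumulates in a market. We define a quantity $\Lambda_d$ of the purchased accuracies and give one mechanism under which every bundle has loss $O(\Lambda_d)$ (Theorem 1). Every online broker has worst-case loss $\Omega(\Lambda_d)$, provided that the loss is at most 1 and the population is large (Theorem 2).

Second, we determine what a compensation function costs the buyers. The *markup* is the factor by which a query's stand-alone privacy loss is inflated in its price. Our main result, Theorem 3, gives the optimal markup for every compensation function up to a universal constant. It is attained with full arbitrage freeness, even against nonlinear estimators, and with arbitrary personalized bounds. The table shows some special cases.

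| Compensation | Independent noise | Optimal markup |
|---|---|---|
| subadditive | $\Theta(1)$ | $\Theta(1)$ |
| $\epsilon^p$, $1<p\le2$ | unbounded as the population grows | $\Theta((\log d)^{1-1/p})$ |
| $\epsilon^p$, $p>2$ | unbounded as the population grows | $\Theta_p(d^{1/2-1/p})$ |

Third, we explain the threshold $p=2$. For Gaussian noise on any data domain, we characterize the best loss of $m$ answers within a factor $\sqrt2$ by the geometry of the sensitivity norm (Theorem 4).

Sec. 2 gives the model, Sec. 3 the noise process, and Sec. 4 the trading protocols. Sec. 5 treats other domains, Sec. 6 discusses related work, and Sec. 7 concludes. The proofs are in Appendix A.

## 2 Problem Formulation

### 2.1 Preliminaries

**Database:** Owner $i\in[n]$ holds a value $D[i]\in[d]$, where $d\ge2$, and declares a privacy loss bound $\hat\epsilon_i>0$. Put $B=\max_i\hat\epsilon_i$ and $\rho_i=\hat\epsilon_i/B$. In the terminology of [2], $\rho$ is the *pattern* that exhausts all bounds together. We place no restriction on it.

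**Linear query:** A query is a nonconstant vector $q\in\mathbb R^d$, with sensitivity $\Delta q=\max_l q_l-\min_l q_l$. Its answer is
$$q(D)=\langle q,x\rangle,\qquad x_l=\sum_{i:\,D[i]=l}\rho_i .$$
With equal bounds, $x$ is the usual histogram. Otherwise owners are weighted by their bounds, as in [4]. The Sample mechanism [3] used in [2] also weights owners, in expectation.

**Personalized differential privacy [3]:** A mechanism $\mathcal M$ *has loss $\theta$* if
$$\Pr[\mathcal M(D)\in A]\le e^{\rho_i\theta}\Pr[\mathcal M(D')\in A]$$
for every event $A$, every $i$, and all $D,D'$ that differ only in row $i$.

**Product:** A product is a pair $P=(q,v)$ with $v>0$. An answer $Y$ is *accurate* for $P$ if $\mathbb E(Y-q(D))^2\le v$ for every $D$. The *base loss* of $P$ is $\epsilon(P)=\Delta q/\sqrt v$. The Laplace mechanism answers $P$ alone with loss $\sqrt2\,\epsilon(P)$. A *bundle* is a finite collection of products.

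### 2.2 Market Setup

**The broker:** A broker receives products one at a time and answers each before seeing the next. It may keep any state. It is *oblivious* if it draws a random family $(Y(P))_P$ once and returns $Y(P)$ whenever $P$ is bought. Our constructions are oblivious, and our main lower bounds cover all brokers.

**Data owners:** Owner $i$ has a continuous, strictly increasing compensation function $\mu_i$ on $[0,\infty)$ with $\mu_i(0)=0$. The cost of loss $\theta$ is $c(\theta)=\sum_i\mu_i(\rho_i\theta)$.

A *market* consists of a broker and a price $\Pi(P)\ge0$ for each product.

**Definition 1 (Cost Recovering).** A market is cost recovering if, for every $0<\theta\le B$ and every fixed sequence of products of total price at most $c(\theta)$, the answers are accurate and jointly have loss $\theta$.

Such a broker sells as long as its revenue $R$ stays at most $c(B)$. It pays owner $i$ a total of $\mu_i(\rho_ic^{-1}(R))$. These payments sum to $R$ and no bound is exceeded. At $R=c(B)$, every owner is paid for her entire bound.

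**Definition 2 (Arbitrage Freeness).** A market with an oblivious broker is arbitrage free if $\Pi(P)\le\sum_j\Pi(P_j)$ whenever some measurable function of $Y(P_1),\dots,Y(P_m)$ is accurate for $P$.

For linear functions of independent unbiased answers, this is the condition of [1, 2].

**Definition 3 (Markup).** A market has markup $K$ if $\Pi(P)\le c(K\epsilon(P))$ for every $P$.

**Design goal:** We seek a cost-recovering, arbitrage-free market with the least markup.

**Remark 1.** For an oblivious broker, the privacy guarantee extends to buyers who adaptively choose finitely many products from a countable set and spend at most $c(\theta)$. Fix their coins and split an event according to the sequence bought. Each piece is an event about one fixed bundle, so the privacy inequalities can be summed. Accuracy is promised only for products chosen independently of the noise.

## 3 Trading Framework with Correlated Noise

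### 3.1 The Loss of a Bundle

Let $h=\lfloor\log_2d\rfloor$.

**Definition 4 (Bundle Loss).** For a list $\epsilon=(\epsilon_1,\dots,\epsilon_m)$ of nonnegative numbers,
$$\Lambda_d(\epsilon)=\max\ \sum_{k=1}^h\Big(\sum_{j\in S_k}\epsilon_j^2\Big)^{1/2},$$
where the maximum is over disjoint sets $S_1,\dots,S_h\subseteq[m]$ with $|S_k|\le d/2^k$.

The function $\Lambda_d$ is positively homogeneous and does not decrease when entries are added.

**Example 1.** For $m$ entries equal to 1, $\Lambda_d$ has order $\min\{m,\sqrt{m\log(2d/m)}\}$ if $m\le d$, and $\sqrt d$ otherwise. This agrees with the rate of Hardt and Talwar [6] for a known batch of random queries.

**Example 2.** Let $d=2^h$. For each $k\le h$, take $d/2^k$ entries equal to $(d/2^k)^{-1/2}$. Then $\Lambda_d=h$: group equal entries for the lower bound, and use Cauchy–Schwarz for the upper bound. Applying Example 1 at a single accuracy gives a lower bound of order only $\sqrt h$. Summing it over the accuracies gives an upper bound of order $h^{3/2}$.

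### 3.2 Key Module: WindowNoise

A *window* is an interval $I$ of integers with $1\le|I|\le h$. Its scale is $s_I=2^{\min I-|I|}$. The broker uses the following independent variables, each sampled on first use and then stored:

- for each window $I$ and value $l$, a variable $T_{I,l}$ with density $\frac32(1+|t|)^{-4}$;
- for each product $P$, a variable $V_P$ with density $\frac1\pi\operatorname{sech}t$.

**Algorithm 1 (WindowNoise).** On a product $P=(q,v)$ with $\epsilon=\epsilon(P)$:

1. Normalize the query to $\tilde q=(q-\min_lq_l)/\Delta q\in[0,1]^d$.
2. Let $k$ be the integer with $2^k\le 1/(\epsilon\sqrt d)<2^{k+1}$.
3. Put $W_{k,l}=\sum_{I\ni k}s_IT_{I,l}$ for each $l\in[d]$.
4. Compute $\tilde Y=\langle\tilde q,x+W_k\rangle+V_P/(3\epsilon)$.
5. Return $\Delta q\cdot\tilde Y+(\min_lq_l)\sum_i\rho_i$.

An answer takes $O(d\log^2d)$ arithmetic and sampling operations.

**Theorem 1.** *WindowNoise is unbiased and accurate for every product. Its answers to any products $P_1,\dots,P_m$ jointly have loss $300\,\Lambda_d(\epsilon(P_1),\dots,\epsilon(P_m))$.*

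**Remark 2 (Intuition behind Theorem 1).** Consider the log-likelihood of the answers as a function of one count. The smooth variables $V_P$ make a steep slope persist over some distance. The heavy-tailed variables $T_{I,l}$ allow only logarithmic growth over that distance. Hence the slope is small. This argument needs noise shared by a whole range of accuracies, and the right ranges depend on the bundle. The windows supply all ranges in advance.

### 3.3 Optimality

**Theorem 2.** *Let $0<\theta\le1$, and let at least $102d^2/\theta$ owners have $\rho_i=1$. Suppose that a broker is accurate and has loss $\theta$ on every sequence whose base losses are $\epsilon_1,\dots,\epsilon_m$ in some order. Then $\Lambda_d(\epsilon)\le6\cdot10^4\,\theta$.*

**Remark 3 (Intuition behind Theorem 2).** We submit the groups $S_1,S_2,\dots$ in turn, each under a fresh random labeling of the data values. A group leaks about the Euclidean norm of its base losses. The broker could try to arrange that different groups leak about different values. The fresh labels and the limits $|S_k|\le d/2^k$ prevent this, so the leaks add up.

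## 4 Arbitrage-Free Trading Protocols

The optimal markup is governed by
$$\kappa=\sup\Big\{\frac{\Lambda_d(t)}{\theta}\ :\ 0<\theta\le B,\ \ \sum_jc(t_j)\le c(\theta)\Big\},$$
where $t$ ranges over finite nonnegative lists. Every admissible $t_j$ is at most $\theta$, so $1\le\kappa\le3\sqrt d$.

### 4.1 Baseline: ListTrading

ListTrading answers with WindowNoise and charges the *list price*
$$\Pi_0(P)=c(300\kappa\,\epsilon(P)).$$
If a bundle with base losses $\epsilon$ costs at most $c(\theta)$, where $\theta\le B$, then $\Lambda_d(300\kappa\epsilon)\le\kappa\theta$. By Theorem 1 it has loss $\theta$, so ListTrading is cost recovering. A buyer may still replicate a product below its list price, although doing so never leaves an owner underpaid.

### 4.2 Advanced: ClosureTrading

ClosureTrading performs the cheapest replication on the buyer's behalf. It charges
$$\Pi(q,v)=\lim_{\eta\downarrow0}\ \inf_{\mathcal S}\ \sum_{P\in\mathcal S}\Pi_0(P).\tag{1}$$
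The infimum is over bundles $\mathcal S$ for which some measurable function of the WindowNoise answers is accurate for $(q,v+\eta)$. The broker delivers a limit of such replications, constructed in the appendix. The delivered answers are accurate but may be biased.

**Theorem 3.**

1. *For all privacy loss bounds and all compensation functions, ClosureTrading is cost recovering and arbitrage free, and has markup $300\kappa$.*
2. *Let $B\le1$, and let the number of owners with $\rho_i=1$ exceed a threshold depending only on $d$, $B$ and the function $c/c(B)$. Then every cost-recovering market has markup at least $\kappa/(1.2\cdot10^5)$, whether or not it is arbitrage free.*

Thus, once owners are paid for their cumulative loss, full arbitrage freeness costs at most a constant factor in markup.

**Corollary 1.** *If $c$ is subadditive, then $\kappa=1$. If $\mu_i(\epsilon)=a_i\epsilon^p$ for all $i$, then*
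$$\kappa=\begin{cases}h^{1-1/p},&1\le p\le2,\\[1mm] \Big(\sum_{k=1}^h\lfloor d/2^k\rfloor^{\frac{p-2}{2p-2}}\Big)^{1-1/p}=\Theta_p(d^{1/2-1/p}),&p>2.\end{cases}$$
*For these powers, the lower bound holds for every $B$ once $102d^2/\min\{B,1\}$ owners have $\rho_i=1$.*

### 4.3 Benefits and Limits of Correlation

The next proposition shows that correlation is necessary. It also shows that, for additive noise, the polynomial markup above $p=2$ persists under the weaker per-answer cost recovery of [2].

**Proposition 1.** *Let $c(\theta)=a\theta^p$ with $p>1$, let $B\le1$, and let at least $102d^2m/B$ owners have $\rho_i=1$, where $m\ge1$ is an integer.*

1. *A cost-recovering market that answers each purchase independently, by a mechanism depending only on the product, has markup at least $m^{1-1/p}/16$.*
2. *Let $p>2$. An arbitrage-free market whose oblivious broker adds data-independent noise, and which satisfies Definition 1 for single products, has markup at least $(d/2)^{1/2-1/p}/32$.*

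## 5 Trading over Other Data Domains

**Setting:** Let the records lie in a compact set $\Omega\subset\mathbb R^N$ that is not contained in a hyperplane, and let $q(D)=\sum_i\rho_i\langle q,D[i]\rangle$. Let $X$ be the query space with the sensitivity norm $\|q\|=\max_{z,z'\in\Omega}\langle q,z-z'\rangle$. The base loss of $(q,v)$ is $\|q\|/\sqrt v$.

A *Gaussian broker* adds a data-independent centered Gaussian process $Z(P)$ with $\operatorname{Var}Z(q,v)\le v$. In this section only, loss means the parameter of Gaussian differential privacy [17]. For a bundle it equals
$$\sup_a\ \frac{\|\sum_ja_jq_j\|}{\operatorname{sd}\big(\sum_ja_jZ(P_j)\big)},$$
with $0/0=0$, and owner $i$ incurs $\rho_i$ times this amount. It is also the largest base loss of a product that can be assembled linearly from the bundle. Let $G_m(X)$ be the infimum, over Gaussian brokers, of the worst loss of $m$ products of base loss 1.

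**Curvature:** Let $\Gamma_X(\delta)$ be the supremum of the norm of $T$ on $\ell_2(X)$, over finite real matrices with $\|T\|\le\delta$ and $\||T|\|\le1$. Here $|T|$ is the entrywise absolute value, and matrix norms are spectral. This is a form of Pisier's modulus of curvature [18]. We use only its definition.

**Theorem 4.** *For every $X$ and $m$,*
$$\sqrt{m/2}\ \Gamma_X(m^{-1/2})\le G_m(X)\le\sqrt m\ \Gamma_X(m^{-1/2}).$$

**Corollary 2.** *Let $c(\theta)=a\theta^p$ with $p\ge2$.*

1. *If $\Gamma_X(\delta)\le A\delta^\gamma$ on $(0,1]$ for some $\gamma\in(1-2/p,1]$, then some Gaussian broker is cost recovering with a markup depending only on $A,\gamma,p$.*
2. *If a Gaussian broker is cost recovering with markup $K$, then $\Gamma_X(\delta)\le2K\delta^{1-2/p}$ on $(0,1]$.*

**Example 3.** For records in the unit ball of $\ell_s^N$, interpolation gives $\Gamma_X(\delta)\le\delta^{1-|1-2/s|}$. Hadamard matrices divided by their order show that this exponent is sharp as $N\to\infty$. The threshold for dimension-free markup is therefore $p=1/|1/2-1/s|$. It equals 2 for $s=1$, the geometry of histograms, and is infinite for Euclidean records.

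## 6 Related Work

Koutris et al. [5] formalized arbitrage-free query pricing. Charging the cost of the cheapest replication, as in (1), is their idea. Li et al. [1] priced noisy linear queries, and Zheng et al. [2] introduced the bounded, personalized setting that motivates this paper. Wu et al. [7] recently studied arbitrage between general statistical experiments. The works [1, 2, 7] use independent noise across purchases.

Correlated releases of one query at several privacy levels are studied by Koufogiannis et al. [8] and Wang et al. [9]. Hardt and Talwar [6] treat a known batch of different queries. Xiao et al. [10] optimize Gaussian noise for a known batch with per-query variance targets, and Nikolov et al. [11] study online matrix factorization. Fitzsimons [12] obtained square-root rates for query release under pure privacy.

The closest technique to ours is Zou's input smoothing [13], which perturbs the input before running a query release mechanism under pure privacy. We claim neither that idea nor the equal-accuracy rate of Example 1. Our contributions are a single process for all bundles, the tight formula for arbitrary accuracies, and the characterization of prices.

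We also use several established ideas. Heavy-tailed noise for pure privacy appears in Nissim et al. [14]. Averaging over databases is used by Bhaskara et al. [15], and Hadamard queries by Dwork and Yekhanin [16]. Without its size limits, $\Lambda_d$ is the partition norm used by Montgomery-Smith [19]. The lower bound in Theorem 4 uses Maurey's sampling method.

## 7 Conclusion

We showed that personalized bounds, arbitrary compensation for cumulative loss, and full arbitrage freeness can be met together, and we determined the necessary markup up to a universal constant. The optimality is in the worst case over queries, and we have not optimized the constants. WindowNoise and ListTrading are explicit. ClosureTrading is an existence result, and we do not know whether its prices can be computed efficiently.

## Appendix A: Missing Proofs

### A.1 The noise process

**Lemma 1.** *Let $T$ have density $\tau(t)=\frac32(1+|t|)^{-4}$, and let $s>0$. Let $\ell=\ell^{(1)}+\ell^{(2)}\le0$, where both summands are smooth with bounded first derivative, $|(\ell^{(1)})'|\le A$, and $(\ell^{(2)})''\ge-J$. Put $F(t)=\mathbb E\,e^{\ell(t+sT)}$. Then, for every $u>0$,*
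$$|(\ln F)'|\le\frac4s\qquad\text{and}\qquad|(\ln F)'|\le2A+\frac{Ju}2+\frac{4\ln(1+u/s)}u .$$

**Proof.** We have $\tau(y-b)\le(1+|b|)^4\tau(y)$ and $F(t)=s^{-1}\int e^{\ell(z)}\tau((z-t)/s)\,dz$. Hence, for every real $w$,
$$\ln F(t+w)-\ln F(t)\le4\ln(1+|w|/s).\tag{2}$$
Letting $w\to0$ from either side gives the first bound.

Let $\nu$ be the law of $t+sT$ reweighted by $e^\ell/F(t)$. Then $(\ln F)'(t)=\mathbb E_\nu\ell'$. By Jensen's inequality and Taylor's theorem,
$$\ln F(t+w)-\ln F(t)\ge\mathbb E_{z\sim\nu}[\ell(z+w)-\ell(z)]\ge-A|w|+w\,\mathbb E_\nu(\ell^{(2)})'-Jw^2/2 .$$
Comparing with (2) at $w=\pm u$ gives $|\mathbb E_\nu(\ell^{(2)})'|\le A+Ju/2+4\ln(1+u/s)/u$. Adding $|\mathbb E_\nu(\ell^{(1)})'|\le A$ finishes the proof. ∎

**Proof (Theorem 1).**

*Accuracy.* All noise variables are centered, with $\operatorname{Var}T_{I,l}=1$ and $\operatorname{Var}V_P=\pi^2/4$. Writing $I=[k-a,k+b]$, we get
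$$\sum_{I\ni k}s_I^2\le\sum_{a,b\ge0}4^{k-2a-b-1}=\tfrac{16}{45}\,4^k .$$
Since $d4^k\le\epsilon^{-2}$, we have $\operatorname{Var}\tilde Y\le(\frac{16}{45}+\frac{\pi^2}{36})\epsilon^{-2}<\epsilon^{-2}$. The returned answer therefore has variance at most $v$.

*Reduction to windows.* We may assume that the products are distinct. Write $\epsilon_j,k_j,\tilde q_j$ for their parameters, and put $\lambda=\Lambda_d(\epsilon)$. Let $\psi=\ln\operatorname{sech}$, so that $\psi\le0$, $|\psi'|\le1$ and $\psi''\ge-1$. Up to a constant, the density of the normalized answers at $y$ is
$$\mathbb E\exp\sum_j\psi\big(3\epsilon_j(y_j-\langle\tilde q_j,x+W_{k_j}\rangle)\big).$$
We show that its logarithm is $147\lambda$-Lipschitz in each coordinate $x_l$. Changing row $i$ moves two coordinates by $\rho_i$ each, so this proves the theorem.

Fix $l$, and choose disjoint windows covering all the $k_j$. Condition on all the $T$ variables except $T_{I,l}$ for the chosen windows $I$. As a function of $t=x_l$, the conditional density is proportional to $\prod_IF_I(t)$, where
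$$F_I(t)=\mathbb E\exp\sum_{j:\,k_j\in I}\ell_j(t+s_IT_{I,l}),\qquad \ell_j\le0,\quad|\ell_j'|\le3\epsilon_j,\quad\ell_j''\ge-9\epsilon_j^2 .$$
Bounds on density ratios survive averaging over the conditioned variables. It therefore suffices to choose the windows so that $\sum_I|(\ln F_I)'|\le147\lambda$.

Let $k_0$ be the integer with $2^{k_0}\le1/\lambda<2^{k_0+1}$, and put $r_j=k_0-k_j$.

*Products with $r_j\le1$.* Use the singleton windows $\{k\}$ with $k\ge k_0-1$. By the first bound of Lemma 1, they contribute at most
$$\sum_{k\ge k_0-1}2^{3-k}=2^{5-k_0}\le64\lambda .$$

*Products with $r_j\ge2$.* The definitions of $k_j$ and $k_0$ give $\epsilon_j>2^{r_j-1}\lambda/\sqrt d$. For $r\ge2$, let $N_r$ count the products with $r_j\ge r$. Using as many of them as possible for $S_1$ in Definition 4 gives
$$\min\{N_r,\lfloor d/2\rfloor\}\le d\,4^{1-r}.$$
Since $d\,4^{1-r}\le d/4<\lfloor d/2\rfloor$, it follows that $N_r\le d\,4^{1-r}\le d\,2^{-r}$.

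For $L=1,2,4,\dots$, let $\mathcal B_L=\{j:2L\le r_j<4L\}$, and ignore the empty blocks. Then $1\le|\mathcal B_L|\le d\,2^{-2L}$, so $2L\le h$. Hence $I_L=[k_0-4L+1,\,k_0-2L]$ is a window. Its scale is $2^{k_0+1-6L}\ge2^{-6L}/\lambda$.

Deal the elements of $\mathcal B_L$ cyclically, in decreasing order of $\epsilon_j$, into $L$ sets $S_{L+1},\dots,S_{2L}$. Put $a_L=\sum_{k=L+1}^{2L}\|\epsilon_{S_k}\|_2$. Over all $L$, these sets have distinct indices and satisfy the size limits of Definition 4. Therefore
$$\sum_La_L\le\lambda .$$

The base losses dealt in the first round sum to at most $a_L$. Let $R$ be the sum of the squares of the remaining ones. Each element dealt in one round is at least as large as every element of the next round. Thus $\|\epsilon_{S_k}\|_2^2\ge R/L$ for each of the $L$ sets, and $R\le a_L^2/L$.

Apply Lemma 1 with the first round in $\ell^{(1)}$ and the rest in $\ell^{(2)}$. We may take
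$$A=3a_L,\qquad J=\frac{9a_L^2}L,\qquad u=\frac L{a_L+\lambda/L}.$$
Then $Ju/2\le4.5a_L$ and $\ln(1+u/s_{I_L})\le\ln(1+L^22^{6L})\le6L$. This gives
$$|(\ln F_{I_L})'|\le35a_L+24\lambda/L .$$
The sum over $L$ is at most $83\lambda$. Adding the singleton windows gives $147\lambda$. ∎

### A.2 The lower bound

**Proof (Theorem 2).** The broker is online, so the hypothesis also holds for sequences that use only part of the list.

*A shift inequality.* Let $N=\lceil50d/\theta\rceil$. For each value $l<d$, reserve $2N$ owners of weight 1. Given $x\in\{0,\dots,2N\}^{d-1}$, give value $l$ to the first $x_l$ owners reserved for $l$, and give value $d$ to all other owners. Draw $x$ uniformly from $\{0,\dots,N-1\}^{d-1}$.

All queries below have entries in $\{-1,0,1\}$ and vanish on value $d$. Fix a sequence of such queries. Let $Q$ be their matrix, $Q_l$ its $l$-th column, and $\xi=Y-Qx$ the error vector. Accuracy gives $\mathbb E\xi_j^2\le4/\epsilon_j^2$. For measurable $f$ with values in $[0,b]$ and an integer $1\le g\le N$,
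$$e^{-g\theta}\,\mathbb Ef(\xi)-\frac{bg}N\le\mathbb Ef(\xi+gQ_l)\le e^{g\theta}\,\mathbb Ef(\xi)+\frac{bg}N .\tag{3}$$
To see this, let $x'$ be $x$ with its $l$-th coordinate increased by $g$, and let $Y'$ be the answers on $x'$. By group privacy, $\mathbb Ef(Y'-Qx)$ is within a factor $e^{g\theta}$ of $\mathbb Ef(\xi)$. Also $Y'-Qx=(Y'-Qx')+gQ_l$, and the laws of $x'$ and $x$ have total variation distance $g/N$.

*A statistic for one group.* Let $S$ be a nonempty set of at most $M$ indices, where $M$ is a power of two. Assign to its elements distinct rows $H_j$ of an $M\times M$ Hadamard matrix. Put $\alpha=\|\epsilon_S\|_2$ and
$$u_a=\frac1{2\alpha}\sum_{j\in S}\epsilon_j^2H_{ja}\xi_j\qquad(a\in[M]).$$
Orthogonality of the rows gives
$$\frac1M\sum_a\mathbb Eu_a^2=\frac1{4\alpha^2}\sum_{j\in S}\epsilon_j^4\,\mathbb E\xi_j^2\le1.\tag{4}$$
If $q_j(l)=zH_{ja}$ for all $j\in S$, where $z=\pm1$, then adding $Q_l$ to $\xi$ adds $z\alpha/2$ to $u_a$.

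*Step 1: if $M\le d-1$, then $\alpha\le16\theta$.* Submit the queries $q_j(l)=H_{jl}$ for $l\le M$, with zeros elsewhere. Choose $a$ with $\mathbb Eu_a^2\le1$, so that $\Pr[|u_a|\le2]\ge3/4$. Let $g=\lfloor1/\theta\rfloor\ge1/(2\theta)$. By (3),
$$\Pr\big[|u_a+g\alpha/2|\le2\big]\ge\frac3{4e}-\frac1{100}>\frac14 .$$
The two events intersect, so $g\alpha/2\le4$ and $\alpha\le16\theta$. In particular, $M=1$ gives $\epsilon_j\le16\theta$ for every $j$.

*Step 2: random labels.* Let $S_1,\dots,S_h$ attain $\Lambda_d(\epsilon)$. There are at most 12 sets with $k>h-12$, each of size at most $2^{12}$. By Step 1 they contribute at most $12\cdot64\cdot16\,\theta$.

For $k\le h-12$, put $M_k=2^{h-k-12}$. Keep the $M_k$ entries of $S_k$ with largest base loss, or all of them if there are fewer. Let $\alpha_k$ be their Euclidean norm. Since $|S_k|\le2^{13}M_k$,
$$\Lambda_d(\epsilon)\le2^{6.5}\sum_k\alpha_k+12288\,\theta.\tag{5}$$
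It remains to prove $\sum_k\alpha_k\le480\theta$.

Submit the retained groups in stages $k=1,\dots,h-12$. At stage $k$, give each $l<d$ an independent uniform label $\omega_k(l)=(a,z)\in[M_k]\times\{\pm1\}$, and use the queries $q_j(l)=zH_{ja}$. Inequalities (3) and (4) hold conditionally on all the labels. Write $u_{k,a}$ for the statistics of stage $k$, taken to be zero if the stage is empty.

Let $\phi(u)=\max\{-10,\min\{u,10\}\}/40$, and define
$$f_k(a,z)=1+z\phi(u_{k,a}),\qquad\chi_k(a,z)=\mathbf 1\{|u_{k,a}|\le2\}.$$
Both functions take values in $[0,5/4]$. Let a bar denote the average over all possible labels. Then $\bar f_k=1$, and (4) gives $\mathbb E\bar\chi_k\ge3/4$.

*Step 3: the stages nearly decouple.* Let each $F_k$ be either $f_k$ or $\chi_k$. We claim that
$$\mathbb E\,\Big|\operatorname{avg}_{l<d}\prod_kF_k(\omega_k(l))-\prod_k\bar F_k\Big|\le\frac14.\tag{6}$$
Put $w_{k,l}=\prod_{k'<k}F_{k'}(\omega_{k'}(l))\le(5/4)^{k-1}$. The difference in (6) telescopes to
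$$\sum_k\operatorname{avg}_l\big[w_{k,l}\,(F_k(\omega_k(l))-\bar F_k)\big]\prod_{k'>k}\bar F_{k'} .$$
Since $\bar F_{k'}\le1$, the $k$-th term has absolute value at most
$$\frac54\sum_\omega\Big|\operatorname{avg}_l\,w_{k,l}\Big(\mathbf 1\{\omega_k(l)=\omega\}-\frac1{2M_k}\Big)\Big| .$$
This bound does not involve the answers of stage $k$. Because the broker is online, the weights $w_{k,l}$ are independent of the labels of stage $k$. Each of the $2M_k$ averages therefore has second moment at most $(5/4)^{2k-2}/(2M_k(d-1))$. The expected absolute value of the $k$-th term is at most
$$\Big(\frac54\Big)^k\sqrt{\frac{2M_k}{d-1}}\le\frac1{32}\Big(\frac5{4\sqrt2}\Big)^k .$$
These bounds sum to less than $1/4$, which proves (6).

*Step 4: the leaks add.* Let $p_l(\xi)=\prod_kf_k(\omega_k(l))$, which lies in $[0,d]$. Adding $Q_l$ to $\xi$ changes the $k$-th factor to $1+z\phi(u_{k,a}+z\alpha_k/2)$, where $(a,z)=\omega_k(l)$. The function $\phi$ is nondecreasing, and $\alpha_k/2\le8$ by Step 1. So the new factor is at least $f_k+\alpha_k\chi_k/80$. Expanding the product,
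$$p_l(\xi+Q_l)-p_l(\xi)\ge\sum_k\frac{\alpha_k}{80}\,\chi_k(\omega_k(l))\prod_{k'\ne k}f_{k'}(\omega_{k'}(l)).$$
Average over $l$ and take expectations. By (6), the right side is at least $\sum_k\alpha_k/160$. By (3) with $g=1$ and by (6), the left side is at most $\frac54(e^\theta-1)+d/N\le3\theta$. Thus $\sum_k\alpha_k\le480\theta$, and (5) completes the proof. ∎

### A.3 The markets

**Proof (Theorem 3).** *Part 1.* By (1), $\Pi\le\Pi_0$, which gives the markup.

*Construction.* For each product $P=(q,v)$ and integer $r\ge1$, choose a bundle $\mathcal S_r(P)$ of list price at most $\Pi(P)+1/r$. Choose it together with a function $Y_r(P)$ of its WindowNoise answers that is accurate for $(q,v+1/r)$. All these functions use the same run of WindowNoise. Clip $Y_r(P)$ to the interval $[\min_Dq(D),\max_Dq(D)]$, which does not increase its error.

Fix a free ultrafilter on the positive integers. For each database and each finite set of products, the joint laws of the $Y_r(P)$ live on a compact set. They therefore converge weakly along the ultrafilter. The limits are consistent, so Kolmogorov's extension theorem gives a family $(Y^*(P))_P$ for each database. This is the broker of ClosureTrading. It is accurate because squared error is bounded and continuous on the clipping interval.

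*Cost recovery.* Suppose that $\sum_{j\le m}\Pi(P_j)\le c(\theta)$ with $0<\theta\le B$. The variables $Y_r(P_j)$ are functions of the WindowNoise answers on $\bigcup_j\mathcal S_r(P_j)$, whose list price is at most $c(\theta)+m/r$.

The maximum defining $\Lambda_d$ uses fewer than $d$ entries. By compactness, the supremum of $\Lambda_d(t)$ subject to $\sum_jc(t_j)\le c(\theta)+m/r$ is therefore at most $\kappa\theta+o(1)$ as $r\to\infty$. By Theorem 1, $(Y_r(P_j))_j$ has loss $\theta+o(1)$. The privacy inequality for nonnegative continuous test functions passes to weak limits, and it implies the inequality for events. Hence $(Y^*(P_j))_j$ has loss $\theta$.

*Arbitrage freeness.* Suppose that $f(Y^*(P_1),\dots,Y^*(P_m))$ is accurate for $(q,v)$, and let $\eta>0$. There are finitely many databases, and continuous functions are dense in $L^2$ of the sum of the corresponding laws. So some continuous $\tilde f$ of these answers is accurate for $(q,v+\eta/2)$.

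By weak convergence, $\tilde f(Y_r(P_1),\dots,Y_r(P_m))$ is accurate for $(q,v+\eta)$ for arbitrarily large $r$. It is a function of WindowNoise answers of list price at most $\sum_j\Pi(P_j)+m/r$. Letting $r\to\infty$ and then $\eta\to0$ in (1) gives $\Pi(q,v)\le\sum_j\Pi(P_j)$.

*Part 2.* Choose $t$ and $\theta\le B$ with $\sum_jc(t_j)\le c(\theta)$ and $\Lambda_d(t)\ge\kappa\theta/2$, and delete the zero entries of $t$. This choice depends only on $d$, $B$ and $c/c(B)$. Let the threshold on the number of owners be $102d^2/\theta$.

In a market with markup $K$, every sequence with base losses $t_j/K$ costs at most $c(\theta)$. It is therefore answered accurately with loss $\theta$. Theorem 2 gives $\kappa\theta/(2K)\le6\cdot10^4\,\theta$. ∎

**Proof (Corollary 1).** If $c$ is subadditive, then $\sum_jc(t_j)\le c(\theta)$ implies $\Lambda_d(t)\le\sum_jt_j\le\theta$. Hence $\kappa=1$.

For powers, $\kappa=\sup_t\Lambda_d(t)/\|t\|_p$. Put $b_k=\lfloor d/2^k\rfloor^{\max\{0,\,1/2-1/p\}}$. By Hölder's inequality,
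$$\sum_k\|t_{S_k}\|_2\le\sum_kb_k\|t_{S_k}\|_p\le\|b\|_{p/(p-1)}\|t\|_p .$$
For $p\le2$, equality holds for $h$ equal singletons. For $p>2$, it holds for sets of full size on each of which $t$ is a suitable constant. This gives the formulas. By homogeneity, we may take $\theta=\min\{B,1\}$ in the proof of Theorem 3(2). ∎

**Proof (Proposition 1).** Let $K$ be the markup.

*Part 1.* Put $\epsilon=B/(Km^{1/p})$. Then $m$ copies of a product of base loss $\epsilon$ cost at most $c(B)$, so they have loss $B$. The copies are independent, and testing events of the form $A^m$ shows that one copy has loss $B/m$. Step 1 in the proof of Theorem 2 gives $\epsilon\le16B/m$, which is the claim.

*Part 2.* Let $M\ge d/2$ be the largest power of two that is at most $d-1$, and put $\epsilon=B/(KM^{1/p})$. The $M$ Hadamard queries of Step 1, at base loss $\epsilon$, cost at most $c(B)$.

By orthogonality, for some $a$ the estimator $M^{-1}\sum_jH_{ja}Y_j$ of $x_a$ has mean squared error at most $4/(M\epsilon^2)$. This holds on every database because the noise is data independent. By arbitrage freeness, the count $x_a$ at base loss $\sqrt M\epsilon/2$ costs at most $c(B)$, so it is answered with loss $B$. Step 1, applied to this single count, gives $\sqrt M\epsilon/2\le16B$. ∎

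### A.4 Other domains

**Proof (Theorem 4).** *Upper bound.* Fix finitely many unit vectors $q_j$ and finitely many nonzero coefficient vectors $a$, each with at most $m$ nonzero entries. Minimize $\max_jC_{jj}$ over matrices $C\succeq0$ that satisfy $a^\top Ca\ge\|\sum_ja_jq_j\|^2$ for these $a$. This semidefinite program is strictly feasible. By duality, its value is the maximum of
$$\sum_ay_a\Big\|\sum_ja_jq_j\Big\|^2$$
over $y\ge0$ and probability vectors $w$ with $\sum_ay_aaa^\top\preceq\operatorname{diag}(w)$.

Put $U_{aj}=\sqrt{y_a}\,a_j/\sqrt{w_j}$, with $0/0=0$. Then $\|U\|\le1$, so each column has Euclidean norm at most 1. The rows are $m$-sparse, so Cauchy–Schwarz gives $\||U|\|\le\sqrt m$. Apply the definition of $\Gamma_X$ to the matrix $U/\sqrt m$ and the vectors $\sqrt{w_j}\,q_j$. This bounds the dual value by $m\,\Gamma_X(m^{-1/2})^2$.

Dividing an optimal $C$ by this number gives a covariance matrix with diagonal at most 1 and the required loss on the chosen constraints. Positive semidefinite kernels on the unit sphere with diagonal at most 1 form a compact set under pointwise convergence. Hence one kernel satisfies all the constraints. Take its Gaussian process and extend it to all $q$ by positive homogeneity.

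*Lower bound.* Let a Gaussian broker have worst loss $G$ on $m$ products of base loss 1. Let $\|T\|\le m^{-1/2}$. By scaling and continuity, we may assume that $\||T|\|<1$, and we delete zero rows. Put $u=(I-|T|^\top|T|)^{-1}\mathbf 1$ and $w=|T|u$. These vectors are positive, and $|T|^\top w\le u$.

For row $k$, draw $j$ with probability $|T_{kj}|u_j/w_k$. Form the vector whose only nonzero entry is $\operatorname{sign}(T_{kj})w_k/u_j$, in position $j$. Let $a^{(k)}$ be the average of $m$ independent such vectors. It is $m$-sparse, its mean is row $k$ of $T$, and
$$\sum_k\mathbb E\,a^{(k)}a^{(k)\top}\preceq T^\top T+\frac1mI\preceq\frac2mI .$$
Take any nonzero $q_j$, and let $C$ be the noise covariance of the products $(q_j,\|q_j\|^2)$. By Jensen's inequality,
$$\sum_k\Big\|\sum_jT_{kj}q_j\Big\|^2\le G^2\sum_k\mathbb E\,a^{(k)\top}Ca^{(k)}\le\frac{2G^2}m\sum_j\|q_j\|^2 .$$
Thus $\Gamma_X(m^{-1/2})\le G\sqrt{2/m}$. ∎

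**Proof (Corollary 2).** *Part 1.* Choose $\beta$ with $(1-\gamma)/2<\beta<1/p$. For each $k\in\mathbb Z$ and $r\ge0$, let $Z_{k,r}$ be an independent copy of the process constructed above for $m=2^r$. Give a product with base loss in $(2^{k-1},2^k]$ the noise
$$2^{-k}\sum_{r\ge0}\frac{Z_{k,r}(q)}{2(r+1)} .$$
Its variance is at most $4^{-k}\|q\|^2\le v$.

Suppose that a bundle has $n_k\ge1$ products in class $k$. The term $r=\lceil\log_2n_k\rceil$ alone bounds their loss by $O(2^kn_k^\beta)$. The classes are independent, so the total loss is at most the sum of these bounds. Let $s=\|\epsilon\|_p$. Then $n_k\le(2s/2^k)^p$, and only classes with $2^k\le2s$ occur. Since $p\beta<1$, the sum is $O(s)$. The prices $c(K\epsilon(P))$ are therefore cost recovering for some $K$ depending only on $A,\gamma,p$.

*Part 2.* Any $m$ products of base loss $B/(Km^{1/p})$ cost at most $c(B)$, so they have loss at most $B$. Rescaling their noise gives $G_m(X)\le Km^{1/p}$. Apply Theorem 4 with $m=\lfloor\delta^{-2}\rfloor\ge\delta^{-2}/2$, and use that $\Gamma_X$ is nondecreasing. ∎
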